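\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{KL Divergence and Dual Mass Determine the Generalisation Error of Soft-Margin Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines (SVMs) can be written as Kullback-Leibler (KL) divergence minimisers, but the margin bounds obtained from this view lose logarithms of the sample size. These logarithms were recently removed for separable data. We treat the soft-margin SVM on arbitrary data. Suppose that the features lie in the unit ball, the penalty is $C\ge1$, and the solution has $m$ margin violations, total hinge loss at most $h$ and $1+\|w\|^2\le k$. We prove that, with probability $1-\delta$, its test error is at most
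\[
\frac mn+O\left(\frac{\sqrt{h\,(k+\ln(1/\delta))}+k\ln(e+Ch/k)+\ln(1/\delta)}{n}\right),
\]
and that every term of the remainder is necessary. Thus a bounded penalty costs no logarithm, whereas a large finite penalty can cost a factor $\ln n$ even when the total hinge loss is bounded. The upper bound follows from one theorem, stated in terms of a divergence and the sum of the dual variables. It holds for every penalty, allows an unregularised offset, and also covers support vector regression and maximum entropy discrimination.
\end{abstract}

\section{Introduction}\label{introduction}

Given observations $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i=1,\dots,n$, and a feature map $\phi$ into a Hilbert space, the soft-margin SVM \cite{CV95} minimises
\begin{equation}\label{svm}
\frac12\|w\|^2+C\sum_{i=1}^n\xi_i,\qquad \xi_i:=\max\bigl(0,\,1-y_i(\langle w,\phi(x_i)\rangle+b)\bigr).
\end{equation}
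We assume $\|\phi(x)\|\le1$. For features of norm at most $R$, read $R^2\|w\|^2$ and $R^2C$ in place of $\|w\|^2$ and $C$. The observations are drawn independently from an arbitrary distribution, and $\Err$ denotes the probability of misclassifying a new one. In this section, $m$ is the number of nonzero slacks $\xi_i$, the fixed numbers $k$ and $h$ are upper bounds on $1+\|w\|^2$ and $\sum_i\xi_i$, and $L:=\ln(1/\delta)$.

Problem \eqref{svm} has two information-theoretic readings. Its regulariser is a divergence from a Gaussian prior, which is the starting point of maximum entropy discrimination \cite{JMJ99}. Its dual objective is also a divergence between Gaussian measures, as Silajev \cite{Sil26} showed while seeking a statistical interpretation of the SVM. Both readings describe the optimisation problem. We ask what solving that problem implies about new data.

The usual route from divergence to test error is a margin bound that holds for all $w$ at once \cite{LST02,McA03,GKL20}. The tight bound of this kind, due to Larsen and Schalburg \cite{LS25}, is
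\begin{equation}\label{uniform}
n\Err\le m+O\Bigl(\sqrt{m\,(k\ln(en/m)+L)}+k\ln(en/k)+L\Bigr)
\end{equation}
for $b=0$ and $k\le n$. Both logarithms are needed for some $w$ \cite{GKL20}, but that $w$ need not be the one the SVM returns. For the hard-margin SVM on separable data, $n\Err=O(k+L)$. Hanneke and Kontorovich stated this in \cite{HK21} and recently proved it for $b=0$ by a new entropy argument \cite{HK26}. On non-separable data, leave-one-out arguments \cite{Joa00} control the expected error and depend linearly on the sum of the dual variables. Compression arguments \cite{CG21} depend on the number of support vectors, which can far exceed $k+h$. Optimal first-order bounds are known for VC classes \cite{MQZ26}, but they use a learner built for the purpose.

We determine the worst-case generalisation gap of \eqref{svm} itself. For every $C\ge1$, with probability at least $1-\delta$,
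\begin{equation}\label{headline}
n\Err\le m+O\Bigl(\sqrt{h\,(k+L)}+k\ln(e+Ch/k)+L\Bigr).
\end{equation}
The remainder does not involve $n$ or the dimension. It is optimal up to a universal constant for all $C\ge1$, $h\ge\max(1,k/C)$ and small $\delta$, once $n$ is large enough. For $h\ge k$ it is of order
\[
\sqrt{h\,(k+L)}+k+L+k\ln C .
\]
So the statistical price of the penalty is exactly of order $k\ln C$. In particular, the logarithm-free hard-margin bound extends to non-separable data when $C$ is bounded, and fails to do so when $C$ is large and finite. We do not know of an earlier proof of either fact. Bound \eqref{uniform} remains useful when $h$ is much larger than $m$, or when $C$ is extremely large relative to $n$.

The main new step in the proof uses the average dual variables to select a fixed set of $O(h+k+L)$ observations that carries almost all of the hinge loss. On this set, a Rademacher estimate gives the leading constant one. Off this set, the data are almost separable, and we extend the entropy induction of \cite{HK26} to that situation. The lower bound uses a few outliers to force the SVM to misclassify the points missing from its sample.

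Section \ref{preliminaries} fixes notation. Section \ref{theory} states the theorems and proves the lemmas behind the upper bound. Section \ref{conclusion} summarises the results in Table \ref{summary}, and Section \ref{appendix} contains the proofs of the theorems.

\section{Preliminaries}\label{preliminaries}

The letter $c$ denotes a universal positive constant that may change between statements, and $X\lesssim Y$ means $X\le cY$. We write $[n]:=\{1,\dots,n\}$ and assume that the events we discuss are measurable.

\subsection{Kullback-Leibler Divergence and Entropy}

We write $D[\mathbb Q\|\Prob]:=\E_{\mathbb Q}[\ln(d\mathbb Q/d\Prob)]$ for the KL divergence and $\Ent$ for Shannon entropy in nats. We use the chain rules for both, and Pinsker's inequality in the form
\begin{equation}\label{pinsker}
D[\mathbb Q\|\Prob]\ge\tfrac12\bigl(\E_{\mathbb Q}[\psi]-\E_{\Prob}[\psi]\bigr)^2\qquad\text{whenever }|\psi|\le1 .
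\end{equation}

\subsection{Divergence Regularisers}\label{regularisers}

Let $\mathcal W$ be a convex subset of a real vector space, let $\Phi:\mathcal W\to[0,\infty)$, and let $g_x:\mathcal W\to\R$ be affine for each $x\in\mathcal X$. Our only structural assumption is that
\begin{equation}\label{convexity}
\Phi-\tfrac12g_x^2\quad\text{is convex for every }x\in\mathcal X .
\end{equation}
Then $\Phi$ is convex, and by Jensen's inequality every finitely supported random element $W$ of $\mathcal W$ satisfies
\begin{equation}\label{jensen}
\E[\Phi(W)]-\Phi(\E[W])\ge\tfrac12\Var(g_x(W)).
\end{equation}
Conversely, \eqref{jensen} implies \eqref{convexity}. There are two principal examples.

\begin{itemize}
\item \emph{Kernel machines.} Take $\Phi(w)=\frac12\|w\|^2$ and $g_x(w)=\langle w,\phi(x)\rangle$. For $w$ in the closed span of the features, $\Phi(w)$ is the divergence between the Gaussian processes with covariance $\langle\phi(x),\phi(x')\rangle$ and means $g_x(w)$ and $0$. Condition \eqref{convexity} holds because $\|\phi(x)\|\le1$.
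\item \emph{Maximum entropy discrimination.} Fix $\gamma>0$ and a prior $\pi$ on functions $\psi:\mathcal X\to[-1,1]$. On the laws $\mathbb Q$ of finite divergence, take $\Phi(\mathbb Q)=D[\mathbb Q\|\pi]/\gamma^2$ and $g_x(\mathbb Q)=\E_{\psi\sim\mathbb Q}[\psi(x)]/\gamma$. The left side of \eqref{jensen} equals $\E\,D[W\|\E[W]]/\gamma^2$, so \eqref{pinsker} gives \eqref{jensen}.
\end{itemize}

\subsection{Standard Inequalities}\label{standard}

We use three further known facts.
\begin{enumerate}
\item \emph{Contraction} \cite[Lemma 26.9]{SSBD14}. For independent uniform signs $\sigma_i$, a bounded set $V\subset\R^d$ and $1$-Lipschitz maps $\psi_i$, we have $\E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le\E\sup_{v\in V}\sum_i\sigma_iv_i$.
\item \emph{Binomial median} \cite{KB80}. For a binomial variable $N$, each of the events $N\ge\E[N]-1$ and $N\le\E[N]+1$ has probability at least $1/2$.
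\item \emph{Reverse Chernoff bound} \cite{KY15}. If $N\sim\operatorname{Bin}(n,p)$, $p,\eta\in(0,1/2]$ and $\eta^2np\ge3$, then $\Prob(N\le(1-\eta)np)\ge e^{-9\eta^2np}$.
\end{enumerate}

\section{Theory}\label{theory}

\subsection{Primal Problem}

A parameter is a pair $\theta=(w,b)$, where $w\in\mathcal W$ and the offset $b$ either ranges over $\R$ or is fixed at $0$. Its prediction at $x$ is $f_x(\theta):=g_x(w)+b$. Each label $y$ specifies a nonempty closed interval $I_y$, and the slack of $z=(x,y)$ is
\[
\xi_z(\theta):=\operatorname{dist}(f_x(\theta),I_y).
\]
Classification uses $I_1=[1,\infty)$ and $I_{-1}=(-\infty,-1]$. Regression uses $I_y=[y-\varepsilon,y+\varepsilon]$. For independent observations $z_1,\dots,z_n$ with law $P$, we abbreviate these objects to $g_i,f_i,I_i,\xi_i$. The primal problem with penalty $C\in(0,\infty]$ is
\begin{equation}\label{primal}
J:=\min_\theta\Bigl\{\Phi(w)+C\sum_{i=1}^n\xi_i(\theta)\Bigr\},
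\end{equation}
where $C=\infty$ means that all slacks must vanish, and then $1/C:=0$. We compare the test error with the total ramp loss on the sample:
\[
\Err(\theta):=P(\xi_z(\theta)\ge1),\qquad r(\theta):=\sum_{i=1}^n\min(1,\xi_i(\theta)).
\]
In classification, $\Err$ is the misclassification probability, with a zero score counted as an error. The ramp loss is at most the number of nonzero slacks, and at most $H:=\sum_i\xi_i(\theta)$.

\subsection{Dual Variables}

A \emph{certified solution} is a parameter $\theta$ together with real numbers $0\le\alpha_i\le C$ such that $\alpha_i=C$ whenever $\xi_i(\theta)>0$, and
\begin{equation}\label{certificate}
\Phi(w)+\sum_i\alpha_i\xi_i(\theta)\le\Phi(w')+\sum_i\alpha_i\xi_i(\theta')\qquad\text{for all }\theta'=(w',b').
\end{equation}
The usual Lagrange multipliers have these properties. In classification, $\theta$ minimises $\Phi+\sum_i\alpha_i(1-y_if_i)$. This function is at most $\Phi+\sum_i\alpha_i\xi_i$, with equality at $\theta$ by complementary slackness. In regression, the same argument applies to the absolute values of the signed dual variables. We define the \emph{complexity} and the \emph{dual mass} of a certified solution by
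\[
K:=1+\Phi(w)+\ln(1+|b|),\qquad A:=\sum_i\alpha_i .
\]

For the classifier \eqref{svm}, with or without offset, stationarity and complementary slackness give $\|w\|^2=\sum_i\alpha_iy_if_i=\sum_i\alpha_i(1-\xi_i)$. Hence
\begin{equation}\label{mass}
A=\|w\|^2+CH,
\end{equation}
where $CH:=0$ for $C=\infty$. If both labels occur, every solution has $|b|\le1+\|w\|$. Otherwise, moving $b$ slightly towards zero would reduce the slacks of one class and leave those of the other at zero. If only one label occurs, we choose a solution with this property. Thus $K\lesssim1+\|w\|^2$.

\subsection{Upper Bound}

For $k\ge1$, $a>0$ and $L\ge0$, define
\begin{equation}\label{gamma}
\Gamma(k,a,L):=\sqrt{\frac aC\,(k+L)}+k\ln\Bigl(e+\frac ak\Bigr)+L .
\end{equation}

\begin{theorem}[Generalisation Bound]\label{thm:upper}
Assume \eqref{convexity}. Fix $P$, $n\ge1$, $C\in(0,\infty]$, $k\ge1$, $a>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every certified solution of \eqref{primal} with $K\le k$ and $A\le a$ satisfies
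\[
n\Err(\theta)\le r(\theta)+c\,\Gamma\bigl(k,a,\ln(1/\delta)\bigr).
\]
\end{theorem}

Taking $a=k+Ch$ and using \eqref{mass} gives \eqref{headline}. The next form needs no advance bounds on $K$ and $A$.

\begin{theorem}[Empirical Form]\label{thm:empirical}
Assume \eqref{convexity}. Fix $P,n,C,\delta$ as above and $\lambda\in(0,1]$. With probability at least $1-\delta$, every certified solution satisfies
\[
n\Err(\theta)\le r(\theta)+c\left(\frac{\lambda A}{C}+\frac{K+\ln(1/\delta)}{\lambda}+K\ln\Bigl(e+\frac AK\Bigr)\right).
\]
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}[Optimality]\label{thm:lower}
There are universal constants $c_0\ge1$ and $\delta_0>0$ with the following property. Let $k\ge1$, $1\le C<\infty$, $a\ge\max(k,C)$ and $0<\delta\le\delta_0$, and let
\[
n\ge c_0\bigl(a\ln(e+a/k)+\ln(1/\delta)\bigr).
\]
There is a finitely supported distribution, with inputs in a Euclidean unit ball, for which the linear SVM without offset satisfies
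\[
K\le c_0k,\qquad A\le c_0a,\qquad n\Err(\theta)\ge r(\theta)+\Gamma\bigl(k,a,\ln(1/\delta)\bigr)/c_0
\]
with probability greater than $\delta$. On this event, $r(\theta)$ equals the number of nonzero slacks.
\end{theorem}

Multiplying $k$ and $a$ by $c_0$ changes $\Gamma$ by at most that factor, so Theorems \ref{thm:upper} and \ref{thm:lower} match. For example, take $k=1$ and $a=C=\sqrt n$. With probability bounded away from zero, the SVM has $\|w\|=O(1)$ and $H=O(1)$, and yet its error is at least of order $(\ln n)/n$.

\subsection{Divergence Connection}

Consider the classifier \eqref{svm}, and suppose for this paragraph that its Gram matrix $G$ is invertible. In the signed dual variables $\beta_i=y_i\alpha_i$, the divergence of \cite{Sil26} is
\[
\mathcal D(\beta):=D\bigl[N(y,G)\,\|\,N(G\beta,G)\bigr]=\tfrac12\beta^\top G\beta-\beta^\top y+\tfrac12y^\top G^{-1}y .
\]
By strong duality, $J=\mathcal D(0)-\min_\beta\mathcal D(\beta)$, where the minimum is over the dual feasible set. Thus $J$ is the amount of divergence that training removes. This one number bounds the test error, whether or not $G$ is invertible.

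\begin{theorem}[Removed Divergence Bounds the Error]\label{thm:objective}
Fix $0<C\le\lambda\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the classifier \eqref{svm} satisfies
\[
\Err(\theta)\le(1+c\lambda)\frac{J}{Cn}+\frac{c\ln(e/\delta)}{\lambda n}.
\]
\end{theorem}

This yields an oracle inequality with leading constant one. Fix $k,\ell>0$, put $d:=k+\ln(e/\delta)$, and choose $C=\lambda=\min(1,\sqrt{d/(n\ell)})$. If some classifier of squared norm at most $k$ has mean training hinge loss at most $\ell$, then $J\le k/2+Cn\ell$. On the event of Theorem \ref{thm:objective}, it follows that
\[
\Err(\theta)\le\ell+c\left(\sqrt{\frac{\ell d}{n}}+\frac dn\right).
\]

\subsection{Hard Margins, Regression and Maximum Entropy Discrimination}\label{others}

For $C=\infty$ and $\lambda=1$, Theorem \ref{thm:empirical} gives
\begin{equation}\label{hard}
n\Err(\theta)\lesssim K+A+\ln(1/\delta).
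\end{equation}
By \eqref{mass}, this recovers the bound of \cite{HK26} for bounded features, and it allows an offset.

For support vector regression, Theorems \ref{thm:upper} and \ref{thm:empirical} bound the probability that a new residual has size at least $\varepsilon+1$. The leading term is at most the fraction of training points outside the $\varepsilon$-tube. Rescaling the responses replaces $1$ by any other resolution.

Finally, let $\mathbb Q$ minimise $D[\mathbb Q\|\pi]$ subject to $y_i\E_{\mathbb Q}[\psi(x_i)]\ge\gamma$ for all $i$. Suppose that some $\mathbb Q^*$ of finite divergence has margin $2\gamma$ on the sample. Slater's condition provides Lagrange multipliers, and
\[
\Phi(\mathbb Q)\le\Phi(\mathbb Q^*)+\sum_i\alpha_i(1-y_ig_i(\mathbb Q^*))\le\Phi(\mathbb Q^*)-A .
\]
So \eqref{hard} shows that the weighted vote of $\mathbb Q$ satisfies $n\Err\lesssim D[\mathbb Q^*\|\pi]/\gamma^2+\ln(e/\delta)$.

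\subsection{Finite Pools}\label{pools}

Theorem \ref{thm:upper} will be reduced to a statement about a fixed pool $z_1,\dots,z_{2n}$. Throughout this subsection, fix the pool, $C$, $k\ge1$, $a>0$ and $b_0\in\R$. A certified solution for the observations indexed by $S\subseteq[2n]$ is \emph{admissible} if
\[
\Phi(w)\le k,\qquad A\le a,\qquad b_0\le b\le b_0+\tfrac14 .
\]
We set $\alpha_i:=0$ for $i\notin S$. To handle the offset, define $\Psi(\theta):=2\Phi(w)+(b-b_0)^2$. The function
\[
\Psi-\tfrac12f_i^2=2\bigl(\Phi-\tfrac12g_i^2\bigr)+\tfrac12(g_i-b)^2-2b_0b+b_0^2
\]
is convex, so \eqref{jensen} also holds for the pair $(\Psi,f_i)$. On convex combinations of admissible solutions, $0\le\Psi\le3k$.

The first lemma spends $O(k)$ nats of entropy to make every prediction nearly constant. It is in the spirit of the entropy-efficient decompositions of Eldan \cite{Eld20}.

\begin{lemma}[Localisation]\label{lem:local}
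Let $(\theta_S)_{S\in\mathcal F}$ be a finite nonempty family of admissible solutions. There is a law $\mu$ on $\mathcal F$ such that $\Ent(\mu)\ge\ln|\mathcal F|-3k$ and $\Var_\mu(f_i(\theta_S))\le1$ for all $i\in[2n]$.
\end{lemma}

\begin{proof}
Choose $\mu$ to maximise $\Ent(\mu)+\Psi(\E_\mu[\theta_S])$. A maximiser exists because a finite convex function on a simplex is upper semicontinuous \cite[Theorem 10.2]{Roc70}. Comparison with the uniform law gives the entropy bound.

Fix $i$, and let $X:=f_i(\theta_S)-\E_\mu[f_i(\theta_S)]$ and $v:=\E_\mu[X^2]$. For small $\eta>0$, the measures $\mu_\pm:=(1\pm\eta X)\mu$ are probability laws with average $\mu$. Their average entropy is $\Ent(\mu)-\eta^2v/2+O(\eta^4)$. They shift the mean of $f_i$ by $\pm\eta v$, so by \eqref{jensen} the average of $\Psi(\E_{\mu_\pm}[\theta_S])$ is at least $\Psi(\E_\mu[\theta_S])+\eta^2v^2/2$. Maximality forces $v^2\le v$.
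\end{proof}

Let $\mathbb U$ be the uniform law on the $n$-element subsets of $[2n]$. For such a subset $S$, put $\epsilon_i:=1$ if $i\in S$ and $\epsilon_i:=-1$ otherwise. The next lemma combines Marton's coupling \cite{Mar96} with the Rademacher bound for strongly convex regularisers \cite{KST08}. We include both arguments.

\begin{lemma}[Weighted Deviations]\label{lem:transport}
Let $S\sim\mu$, where $D[\mu\|\mathbb U]\le\kappa$ and $\kappa\ge k$, and attach an admissible solution $\theta_S$ to each value of $S$. Fix $t_i\in[0,1]$ and $1$-Lipschitz functions $\psi_i$ such that $\E[\psi_i(f_i(\theta_S))^2]\le1$. Then, with $\tau:=\sum_it_i$,
\[
\Bigl|\E\sum_{i=1}^{2n}\epsilon_it_i\psi_i(f_i(\theta_S))\Bigr|\le8\sqrt{\kappa\tau}.
\]
\end{lemma}

\begin{proof}
Write $v_i(S):=t_i\psi_i(f_i(\theta_S))$. We first show that, for independent uniform signs $\sigma_i'$ and any $Q\subseteq[2n]$,
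\begin{equation}\label{rademacher}
\E\max_S\sum_{i\in Q}\sigma'_iv_i(S)\le\sqrt{6k\tau}.
\end{equation}
By contraction, it suffices to prove this with $t_if_i(\theta_S)$ in place of $v_i(S)$. Take suprema over the convex hull of the $\theta_S$. For an affine function $\Lambda$, a real number $u$, and parameters with $f_i(\theta)-f_i(\theta')=\Delta$, inequality \eqref{jensen} at their midpoint gives
\[
\tfrac12(\Lambda-\Psi+uf_i)(\theta)+\tfrac12(\Lambda-\Psi-uf_i)(\theta')\le\sup(\Lambda-\Psi)-\frac{\Delta^2}8+\frac{u\Delta}2\le\sup(\Lambda-\Psi)+\frac{u^2}2 .
\]
Averaging over one sign at a time yields $\E\sup(\eta\sum_{i\in Q}\sigma_i't_if_i-\Psi)\le\eta^2\tau/2$ for all $\eta>0$. The required expectation is therefore at most $3k/\eta+\eta\tau/2$, and optimising $\eta$ proves \eqref{rademacher}.

Given $S$, draw a uniformly random matching $\mathcal M$ between $S$ and its complement, regarded as a set of unordered pairs. List the pairs as $i_j<i_j'$ with $i_1<\dots<i_n$, and put $\sigma_j:=\epsilon_{i_j}$. The pair $(\mathcal M,\sigma)$ determines $S$. Under $\mathbb U$, the signs $\sigma$ are uniform given $\mathcal M$. So, under $\mu$, the chain rule and \eqref{pinsker} show that
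\[
m_j:=\E[\sigma_j\mid\mathcal M,\sigma_1,\dots,\sigma_{j-1}]\qquad\text{satisfies}\qquad\sum_j\E[m_j^2]\le2\kappa .
\]
Given $(\mathcal M,\sigma)$, form $\sigma'$ by independently flipping each $\sigma_j$ that equals $\operatorname{sign}(m_j)$, with probability $|m_j|/(1+|m_j|)$. Given $\mathcal M$ and the earlier coordinates of both vectors, $\sigma_j'$ is a uniform sign. Hence $\sigma'$ is uniform given $\mathcal M$. Moreover, $d_j:=\sigma_j-\E[\sigma'_j\mid\mathcal M,\sigma]$ satisfies
\[
\E[d_j^2]=\E\Bigl[\frac{2m_j^2}{1+|m_j|}\Bigr],\qquad\text{so}\qquad\E\|d\|^2\le4\kappa .
\]
Let $u_j:=v_{i_j}(S)-v_{i'_j}(S)$, so that $\E\|u\|^2\le2\tau$. Apply \eqref{rademacher}, given $\mathcal M$, to the first and second members of the pairs separately. Together with the Cauchy-Schwarz inequality, this gives
\[
\E\sum_i\epsilon_iv_i(S)=\E\langle\sigma',u\rangle+\E\langle d,u\rangle\le2\sqrt{6k\tau}+\sqrt{8\kappa\tau}\le8\sqrt{\kappa\tau}.
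\]
Replacing each $\psi_i$ by $-\psi_i$ gives the other direction.
\end{proof}

The induction in the next lemma, including its concave potential, is adapted from Hanneke and Kontorovich \cite{HK26}. Their version concerns hard margins in a Hilbert space without offset. The additional point here is that arbitrary slack on a fixed set $T$ costs nothing.

\begin{lemma}[Entropy of Deletion Sets]\label{lem:deletion}
Fix $U,T\subseteq[2n]$, and let $B$ be a random subset of $U\setminus T$. Suppose that each value of $B$ has an admissible solution $\theta_B$ for $U\setminus B$ with $\xi_i(\theta_B)\ge1$ for all $i\in B$. Then
\[
\Ent(B)\le11k\ln\frac{2e^2(a+k)}{k}+3\,\E\Bigl[|B|+\sum_{i\in U\setminus(B\cup T)}\xi_i(\theta_B)\Bigr].
\]
\end{lemma}

\begin{proof}
Write $\xi_i$ for $\xi_i(\theta_B)$. Call $i$ \emph{live} if $0<\Prob(i\in B)<1$. Every live index lies in $U\setminus T$. Put $a':=a+k$ and
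\[
\nu_i:=\Prob(i\in B)+\E[\xi_i\mathbb I\{i\notin B\}],\qquad V:=\E[\Phi(w_B)]-\Phi(\E[w_B]),\qquad F(v):=v\ln\frac{2e^2a'}{v},
\]
with $F(0):=0$. We have $0\le V\le k$. The function $F$ is concave, and $F'(v)=\ln(2ea'/v)\ge1$ on $(0,k]$. It therefore suffices to prove
\begin{equation}\label{induction}
\Ent(B)\le11F(V)+3\sum_{i\text{ live}}\nu_i .
\end{equation}
We use induction on the number of live indices. If there are none, $B$ is deterministic and \eqref{induction} holds.

Otherwise we choose a live index $i$ and a function $Z$ of $B$ that reveals whether $i\in B$. Conditioning on $Z$ preserves the hypotheses, removes $i$ from the live indices and creates no new ones. The conditional values of $V$ average to $V-\Delta$, where \eqref{jensen} gives
\[
\Delta:=\E\bigl[\Phi(\E[w_B\mid Z])\bigr]-\Phi(\E[w_B])\ge\tfrac12\Var\bigl(\E[g_i(w_B)\mid Z]\bigr).
\]
By the chain rule, the induction hypothesis and the concavity of $F$, it is enough to arrange that
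\begin{equation}\label{step}
\Ent(Z)\le11\bigl(F(V)-F(V-\Delta)\bigr)+3\nu_i .
\end{equation}

If some live $i$ has $\nu_i\ge1/4$, take $Z=\mathbb I\{i\in B\}$. Then \eqref{step} holds because $\ln2<3/4$.

Now suppose that $\nu_i<1/4$ for all live $i$. Apply \eqref{certificate} with $\theta'=\E[\theta_B]$, take expectations, and use the convexity of the slacks:
\[
V\le\sum_i\bigl(\E[\alpha_i]\E[\xi_i]-\E[\alpha_i\xi_i]\bigr)\le\sum_i\E[\alpha_i]\,\E[\xi_i\mathbb I\{i\in B\}].
\]
The second inequality holds because $\alpha_i=C\ge\E[\alpha_i]$ whenever $i\in U\setminus B$ and $\xi_i>0$. Only live indices contribute to the last sum, and $\sum_i\E[\alpha_i]\le a'$. Hence some live $i$ satisfies
\[
pd\ge V/a',\qquad\text{where }p:=\Prob(i\in B)<\tfrac14\text{ and }d:=\E[\xi_i\mid i\in B]\ge1 .
\]
Let $Z$ record whether $i\in B$ and, if so, on which side of $I_i$ the prediction $f_i(\theta_B)$ lies.

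The event $i\notin B$ has probability at least $3/4$, and $\E[\xi_i\mid i\notin B]\le(1/4-p)/(1-p)\le1/4$. So the conditional mean of $f_i$ on this event is within $1/4$ of $I_i$. Let the other two values of $Z$ have probabilities $p_\pm$ and conditional mean slacks $d_\pm\ge1$, omitting a value of probability zero. The corresponding conditional means of $f_i$ are at distance exactly $d_\pm$ from $I_i$. Offsets differ by at most $1/4$, so the conditional means of $g_i$ differ from that on $\{i\notin B\}$ by at least $d_\pm-1/2\ge d_\pm/2$. Therefore
\[
V\ge\Delta\ge\frac12\cdot\frac34\cdot\frac{p_+d_+^2+p_-d_-^2}{4}\ge\frac{pd^2}{11}>0 .
\]
Using $1/p\le a'd/V$, $F'(V)\ge1$ and $1+\ln d\le d^2$, we obtain
\[
\Ent(Z)\le p\ln\frac{2e}{p}\le p\bigl(F'(V)+\ln d\bigr)\le pd^2F'(V)\le11\Delta F'(V).
\]
By concavity, this implies \eqref{step}.
\end{proof}

We now construct the set $T$ and combine the three lemmas.

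\begin{lemma}[Large Families Contain a Good Split]\label{lem:pool}
Let $L\ge0$, and let $\mathcal F$ be a family of $n$-element subsets of $[2n]$ with $|\mathcal F|\ge e^{-L}\binom{2n}{n}$. Attach an admissible solution $\theta_S$ to each $S\in\mathcal F$. Then some $S\in\mathcal F$ satisfies
\begin{equation}\label{good-split}
|\{i\notin S:\xi_i(\theta_S)\ge1\}|-\sum_{i\in S}\min(1,\xi_i(\theta_S))\le c\,\Gamma(k,a,L).
\end{equation}
\end{lemma}

\begin{proof}
Let $S\sim\mu$, with $\mu$ given by Lemma \ref{lem:local}, and write $\xi_i$ for $\xi_i(\theta_S)$. Then $D[\mu\|\mathbb U]\le\kappa:=L+3k$. Also $\Var(\xi_i)\le1$, since $\xi_i$ is a $1$-Lipschitz function of $f_i$. Put $M:=a/C$ and $\omega:=\sqrt{\kappa(M+\kappa)}$, so that $\kappa\le\omega\lesssim\Gamma(k,a,L)$. We bound the expectation of the left side of \eqref{good-split}.

\emph{Step 1: a small set carries almost all of the slack.} If $C=\infty$, take $T=\varnothing$. Otherwise define
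\[
t_i:=\frac{\E[\alpha_i\mid i\in S]}{C}\in[0,1],\qquad T:=\{i:t_i\ge1/2\},\qquad\tau:=\sum_it_i,
\]
where $t_i:=0$ if $\Prob(i\in S)=0$. Since $\E\sum_{i\in S}t_i=\E[A]/C\le M$, Lemma \ref{lem:transport} with $\psi_i=1$ gives
\[
\tau=2\,\E\sum_{i\in S}t_i-\E\sum_i\epsilon_it_i\le2M+8\sqrt{\kappa\tau}.
\]
Hence $\tau\lesssim M+\kappa$.

Apply \eqref{certificate} with $\theta'$ an independent copy of $\theta_S$, and take expectations. The two regularisers cancel. Dividing by $C$ leaves
\[
\E\sum_{i\in S}\xi_i\le\sum_i\frac{\E[\alpha_i]}{C}\,\E[\xi_i]=\E\sum_{i\in S}t_i\E[\xi_i].
\]
Subtract $\E\sum_{i\in S}t_i\xi_i$ and use $\mathbb I\{i\in S\}=(1+\epsilon_i)/2$. This gives
\[
\E\sum_{i\in S}(1-t_i)\xi_i\le\frac12\,\E\sum_i\epsilon_it_i\bigl(\E[\xi_i]-\xi_i\bigr)\le4\sqrt{\kappa\tau},
\]
where Lemma \ref{lem:transport} applies because $\Var(\xi_i)\le1$. For every $C$, we conclude that
\begin{equation}\label{carrier}
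|T|\lesssim M+\kappa,\qquad\E\sum_{i\in S\setminus T}\xi_i\lesssim\omega .
\end{equation}

\emph{Step 2: errors inside $T$.} Lemma \ref{lem:transport}, with weights $\mathbb I\{i\in T\}$, gives
\begin{equation}\label{inside}
\E\,|\{i\in T\setminus S:\xi_i\ge1\}|-\E\sum_{i\in S}\min(1,\xi_i)\le-\E\sum_{i\in T}\epsilon_i\min(1,\xi_i)\lesssim\omega .
\end{equation}

\emph{Step 3: errors outside $T$.} Let $N$ be the number of indices $i\notin S\cup T$ with $\xi_i\ge1$. Given $S$, place each such index in $B$ independently with probability $p:=e^{-5}$, and put $U:=S\cup B$. Each choice has entropy at least $p\ln(1/p)=5p$, so
\[
\Ent(S,B)\ge\ln\binom{2n}{n}-\kappa+5p\,\E[N].
\]
On the other hand, $\Ent(S,B)=\Ent(U)+\Ent(B\mid U)$. Comparison with the law $q\mapsto2^{-q-1}$ shows that $\Ent(|B|)\le1+\E|B|$. Given $|B|$, the set $U$ takes at most $\binom{2n}{n}$ values. Given $U$, Lemma \ref{lem:deletion} applies to $B$, with the solution attached to $S=U\setminus B$. Since $\E|B|=p\,\E[N]$, we get
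\[
\Ent(S,B)\le\ln\binom{2n}{n}+1+4p\,\E[N]+11k\ln\frac{2e^2(a+k)}{k}+3\,\E\sum_{i\in S\setminus T}\xi_i .
\]
Comparing the two estimates and using \eqref{carrier} yields $\E[N]\lesssim\omega+k\ln(e+a/k)$. Adding \eqref{inside} completes the proof.
\end{proof}

\section{Conclusion}\label{conclusion}

For a given penalty $C\ge1$ and confidence level, two quantities determine the worst-case generalisation gap of the SVM up to a universal constant: the divergence of its solution from the prior, and the sum of its dual variables. The same upper bound holds for every regulariser satisfying \eqref{convexity}. Table \ref{summary} collects the consequences.

We have not optimised the constants, and we do not claim that Theorem \ref{thm:upper} is sharp for $C<1$. The penalty is fixed in advance, so choosing it from a grid requires a union bound. It would be interesting to know whether \eqref{headline} holds along the whole regularisation path at once, and whether it extends to multiclass machines independently of the number of classes.

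\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|p{0.31\linewidth}|p{0.45\linewidth}|p{0.14\linewidth}|}
\hline
\textbf{Machine} & \textbf{Bound on $n\Err$} & \textbf{Location}\\ \hline
Classification, $1\le C<\infty$ & $r+O\bigl(\sqrt{h(k+L)}+k\ln(e+Ch/k)+L\bigr)$, sharp & Theorems \ref{thm:upper}, \ref{thm:lower}\\ \hline
Classification, $C\le\lambda\le1$ & $(1+O(\lambda))J/C+O((1+L)/\lambda)$ & Theorem \ref{thm:objective}\\ \hline
Classification, $C=\infty$ & $O(k+L)$ & Section \ref{others}\\ \hline
Regression, any $C$ & $r+O(\Gamma(k,a,L))$ & Theorem \ref{thm:upper}\\ \hline
Maximum entropy discrimination, margin $2\gamma$ attained by $\mathbb Q^*$ & $O\bigl(D[\mathbb Q^*\|\pi]/\gamma^2+1+L\bigr)$ & Section \ref{others}\\ \hline
\end{tabular}
\caption{Bounds holding with probability at least $1-e^{-L}$. Here $r$ is the total ramp loss, and $k$, $h$ and $a$ bound the complexity, the total hinge loss and the dual mass.}
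\label{summary}
\end{table}

\section{Appendix}\label{appendix}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $L:=k+\ln(16/\delta)$ and $\Gamma:=\Gamma(k,a,L)$, and let $c$ be the constant in Lemma \ref{lem:pool}. Fix $b_0$. Let $\mathcal E$ be the event that the sample has an admissible solution with
\[
n\Err(\theta)>r(\theta)+c\Gamma+1 .
\]
Draw $n$ further observations independently. Given a sample in $\mathcal E$ and such a solution, the number of new observations with slack at least one is binomial with mean $n\Err(\theta)$. With probability at least $1/2$, it exceeds $r(\theta)+c\Gamma$.

In the pool of all $2n$ observations, let $\mathcal F$ be the family of $n$-element subsets that have an admissible solution violating \eqref{good-split}. Lemma \ref{lem:pool} shows that $|\mathcal F|<e^{-L}\binom{2n}{n}$ for every pool. By exchangeability,
\[
\Prob(\mathcal E)\le2\,\Prob([n]\in\mathcal F)\le2e^{-L}.
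\]
The condition $K\le k$ implies $|b|\le e^{k-1}$, and this range is covered by at most $8e^k$ intervals of length $1/4$. The total failure probability is at most $16e^{k-L}=\delta$. Finally, $1+\Gamma\lesssim\Gamma(k,a,\ln(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empirical}]
For integers $i,j\ge0$, put
\[
k:=2^i,\qquad a:=2^jk\min(1,C/\lambda^2),\qquad M:=\frac aC,\qquad u:=\frac{\lambda^2M}{k},\qquad\ell_j:=\min(j,|\log_2u|).
\]
The number $u$ does not depend on $i$, and it doubles with $j$. For $C=\infty$, we have $u=0$ and $\ell_j=j$. Thus $\sum_{i,j}e^{-i-\ell_j}\le3(1-e^{-1})^{-2}<8$. With probability at least $1-\delta$, Theorem \ref{thm:upper} therefore holds for all $(i,j)$ at once, with failure probabilities $\delta e^{-i-\ell_j}/8$.

Write $L:=\ln(1/\delta)$. We have $i+\ln8\lesssim k$, and
\[
\sqrt{M(k+L)}\le\lambda M+\frac{k+L}{\lambda},\qquad\sqrt{M\ell_j}=\frac{\sqrt{ku\ell_j}}{\lambda}\lesssim\frac{k(1+u)}{\lambda}=\frac k\lambda+\lambda M .
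\]
Since $2^j=\max(a/k,u)$, also $\ell_j\le j\lesssim\ln(e+a/k)+\lambda M$. So the remainder for the pair $(i,j)$ is at most a constant times
\begin{equation}\label{remainder}
\lambda M+\frac{k+L}{\lambda}+k\ln\Bigl(e+\frac ak\Bigr).
\end{equation}
Given a certified solution, choose the least $i$ with $K\le k$, and then the least $j$ with $A\le a$. Then $k\le2K$. If $j\ge1$, then $a\le2A$. If $j=0$, then $a\le k$ and $\lambda M\le k/\lambda$. In both cases, \eqref{remainder} has the required order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Without an offset, the SVM and its error depend only on the signed vectors $yx$, so we specify their distribution. Let $e_0,e_1,\dots$ be orthonormal. Put $M:=a/C\ge1$ and $L:=\ln(1/\delta)$, and call $n\Err-r$ the \emph{gap}. We give three constructions:
\begin{enumerate}
\item a gap of order $\sqrt{ML}+L$, for all permitted parameters;
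\item a gap of order $\sqrt{Mk}$, when $M\ge k/6$;
\item a gap of order $k\ln(e+a/k)$, when $C\ge6$.
\end{enumerate}
These suffice. If $M<k/6$, then $C>6$ and $\sqrt{Mk}\le k$. If $C<6$, then $M>k/6$ and $k\ln(e+a/k)\lesssim\sqrt{ak}\lesssim\sqrt{Mk}$. So one of the available constructions always gives a gap of order $\Gamma$. The last two succeed with probability bounded below by a universal constant, and we take $\delta_0$ smaller than that constant and than $e^{-30}$. In each construction, every nonzero training slack is at least one, so $r$ counts the nonzero slacks.

\emph{Construction 1.} Give $-e_1$ probability $\rho/n$ and $e_1$ the remaining probability. Let $N$ count the occurrences of $-e_1$. If $2N<n$, the solution is $w=e_1$, because $C\ge1$. Then $K=3/2$, $A=1+2CN$, and the gap is $\rho-N$.

If $L\ge M$, take $\rho=L/4$. We have $N=0$ with probability at least $e^{-2\rho}>\delta$, and then the gap is $L/4$. If $L<M$, take $\rho=M$. The reverse Chernoff bound with $\eta^2=L/(10M)$ shows that $N\le M-\sqrt{ML/10}$ with probability at least $e^{-9L/10}>\delta$. On this event, $A\le3a$ and the gap is at least $\sqrt{ML/10}$.

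\emph{Construction 2.} Let $d:=\lceil k\rceil$ and $\rho:=6\rho_0M/k\ge\rho_0$, where $\rho_0$ is a large universal constant. Give each of $\pm e_1,\dots,\pm e_d$ probability $\rho/n$, and give $e_0$ the remaining probability. Let $N_j^\pm$ count the occurrences of $\pm e_j$, and put $\Delta_j:=N_j^+-N_j^-$.

The objective separates over the coordinates. Since $C\ge1$, the solution has $w_j=\operatorname{sign}(\Delta_j)$ for $j\ge1$, with $\operatorname{sign}(0)=0$, and $w_0\in\{0,1\}$. Coordinate $0$ contributes a nonnegative amount to the gap, and coordinate $j\ge1$ contributes
\[
G_j:=X_j\bigl(1+\mathbb I\{\Delta_j=0\}\bigr),\qquad X_j:=\rho-\min(N_j^+,N_j^-).
\]
We have $\E[\Delta_j^2]=2\rho$ and $\E[\Delta_j^4]\le14\rho^2$. H\"older's inequality gives $\E[X_j]=\frac12\E|\Delta_j|\gtrsim\sqrt\rho$. Also $\E[X_j^2]\le\Var(N_j^+)+\Var(N_j^-)\le2\rho$. Conditioning on $N_j^++N_j^-$ shows that
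\[
\Prob(\Delta_j=0)\le\E\bigl[(1+N_j^++N_j^-)^{-1/2}\bigr]\le(2\rho)^{-1/2}.
\]
By the Cauchy-Schwarz inequality, $|\E[G_j]-\E[X_j]|\le(2\rho)^{1/4}$. For large $\rho_0$, the sum $G:=\sum_jG_j$ therefore satisfies $\E[G]\gtrsim d\sqrt\rho$ and $\E[G^2]\le8d^2\rho$. It follows that
\[
\Prob\bigl(G\ge\tfrac12\E[G]\bigr)\ge\frac{\E[G]^2}{4\,\E[G^2]}\ge p_0
\]
for a universal $p_0>0$. On this event, the gap is at least of order $d\sqrt\rho\gtrsim\sqrt{Mk}$. We always have $\|w\|^2\le d+1$, and \eqref{mass} gives $\E[A]\le d+1+4Cd\rho\lesssim a$. By Markov's inequality, $A\lesssim a$ except with probability $p_0/2$.

\emph{Construction 3.} As in lower bounds for uniform convergence \cite{GKL20}, the errors will be points that the sample misses. Here we must also make the SVM choose to misclassify them. Let $u:=\lceil\beta a\rceil$, where $\beta\ge10$ is a large universal constant, and define
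\[
v_j:=\frac{e_0+e_j}{\sqrt2}\quad(j\in[u]),\qquad o:=-\frac1u\sum_{j=1}^uv_j .
\]
Give each $v_j$ probability $q$, where $(1-q)^n=k/(40a)$. Give the outlier $o$ probability $4u/(Cn)$, and give $e_0$ the remaining probability. For large $c_0$, the assumption on $n$ makes this a distribution and ensures that
\[
\tfrac12\ln(40a/k)\le nq\le\ln(40a/k).
\]
Let $Z$ be the number of $v_j$ missing from the sample, let $N$ be the number of outliers in it, and put $F:=CN/u$. Then $\E[Z]=uk/(40a)\ge\beta/40$ and $\E[N]=4u/C\ge4\beta$. Each of $Z$ and $N$ has variance at most its mean. For $Z$, this holds because the events that different $v_j$ are missing are negatively correlated. For large $\beta$, Chebyshev's inequality and the binomial median bound show that, with probability at least $1/4$,
\[
\tfrac12\E[Z]\le Z\le2\,\E[Z]\le\frac u{20},\qquad3\le F\le5,\qquad N\le\E[N]+1 .
\]
On this event we solve the SVM exactly. Put
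\[
\eta:=\frac{2+ZF}{u-Z+1}\in\bigl(0,\tfrac12\bigr],\qquad w:=\eta\sum_{j\text{ seen}}v_j-F\sum_{j\text{ missing}}v_j .
\]
The coefficients of $w$ sum to $2-\eta$, and $\langle v_i,v_j\rangle=(1+\mathbb I\{i=j\})/2$. Hence the scores are as follows:
\begin{itemize}
\item each seen $v_j$ has score $1$;
\item each missing $v_j$ has score $(2-\eta-F)/2<0$;
\item the outlier has score $-(2-\eta)(1+1/u)/2<0$;
\item the point $e_0$ has score $(2-\eta)/\sqrt2>1$.
\end{itemize}
Give each outlier the multiplier $C$, give one copy of each seen $v_j$ the multiplier $F+\eta\le6\le C$, and give all other observations the multiplier $0$. The weighted sum of the observations is then $w$, and complementary slackness holds. So $w$ is the unique solution.

It satisfies $A\le6u+CN\le11u\lesssim a$. Since $(u-Z)\eta^2\le(2+ZF)/2$, it also satisfies
\[
\|w\|^2=\tfrac12\bigl((2-\eta)^2+(u-Z)\eta^2+ZF^2\bigr)\lesssim1+Z\lesssim k .
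\]
Finally, $r=N$ and $n\Err=Znq+\E[N]$. For large $\beta$, the gap is therefore at least
\[
Znq-1\ge\frac{\beta k}{160}\ln\frac{40a}{k}-1\ge k\ln\Bigl(e+\frac ak\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:objective}]
We have $r\le H$, $K\lesssim1+\Phi(w)$ and $J=\Phi(w)+CH$. By \eqref{mass}, $A\le2J$. For any $\lambda'\in(0,1]$, the assumption $C\le1$ gives
\[
K\ln(e+A/K)\lesssim K+\sqrt{KA}\lesssim K/\lambda'+\lambda'A/C .
\]
So Theorem \ref{thm:empirical} provides a universal $c_1\ge1$ such that, for each fixed $\lambda'$, with probability at least $1-\delta$,
\[
n\Err(\theta)\le H+\frac{c_1\Phi(w)}{\lambda'}+\frac{c_1\lambda'J}{C}+\frac{c_1\ln(e/\delta)}{\lambda'}.
\]
Take $\lambda':=\min(1,c_1\lambda)$, which lies between $\lambda$ and $c_1\lambda$. The last two terms then have the required order. If $\lambda'=c_1\lambda$, the first two terms sum to at most $H+\Phi(w)/C=J/C$. If $\lambda'=1$, they sum to at most $J/C+c_1J\le(1+c_1\lambda)J/C$.
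\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CG21} M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem{CV95} C. Cortes and V. Vapnik. Support-vector networks. \emph{Machine Learning}, 20:273--297, 1995.
\bibitem{Eld20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.
\bibitem{GKL20} A. Gr{\o}nlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In \emph{ICML}, 2020. arXiv:2006.02175.
\bibitem{HK21} S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In \emph{ALT}, 2021. arXiv:2011.04586.
\bibitem{HK26} S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
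\bibitem{JMJ99} T. Jaakkola, M. Meila and T. Jebara. Maximum entropy discrimination. In \emph{NIPS}, 1999.
\bibitem{Joa00} T. Joachims. Estimating the generalization performance of an SVM efficiently. In \emph{ICML}, 2000.
\bibitem{KB80} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34:13--18, 1980.
\bibitem{KST08} S. M. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In \emph{NIPS}, 2008.
\bibitem{KY15} P. Klein and N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44:1154--1172, 2015.
\bibitem{LST02} J. Langford and J. Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.
\bibitem{LS25} K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
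\bibitem{Mar96} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geometric and Functional Analysis}, 6:556--571, 1996.
\bibitem{MQZ26} M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{McA03} D. McAllester. Simplified PAC-Bayesian margin bounds. In \emph{COLT}, 2003.
\bibitem{Roc70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SSBD14} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{Sil26} I. Silajev. Support vector machines directly minimise KL divergence. arXiv preprint, November 2026.
\end{thebibliography}

\end{document}
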